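# Node-private minimax rates for every monotone family of edge-independent random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The note [1] bounds the error of estimating the parameter of $G(n,p)$ under $\varepsilon$-node privacy by $O(1/n+\sqrt{\log n}/(\varepsilon n^{3/2}))$. For $0<\varepsilon\le1$ we replace this bound by a two-sided formula. It holds for every model whose edges are independent and have probabilities that are known monotone functions of one parameter in a compact interval. The two sides differ only in universal constants, one in front and one in an exponent. The formula comes from a determination, up to a universal factor, of the best error exponent of a node-private test between any two edge-independent random graphs. The test runs in polynomial time.

## 1 Node privacy on graphs with independent edges

Fix a set $V$ of $n\ge2$ vertices and a finite set $E$ of potential edges, each with two distinct endpoints. Parallel edges are allowed, so directed and multilayer networks are included. Give $\mathcal G=\{0,1\}^E$ the metric $\delta_V$, where $\delta_V(G,G')$ is the least number of vertices meeting all edges on which $G$ and $G'$ differ. A mechanism $G\mapsto\mu_G$ is *$\varepsilon$-private* if
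$$\mu_G(A)\le e^{\varepsilon\delta_V(G,G')}\mu_{G'}(A)$$
for all $G,G'$ and all events $A$. Throughout, $0<\varepsilon\le1$. The letters $c,C$ and the symbols $O,\asymp$ refer to positive universal constants, and $c_0=10^{-4}$.

For $p\in[0,1]^E$, let $\mathbb P_p$ be the law under which the $G_e$ are independent Bernoulli$(p_e)$ variables. It also covers the coins of a mechanism. Given $p,q\in[0,1]^E$ and $S\subseteq E$, put
$$\Delta_e=|p_e-q_e|,\quad m_e=\frac{p_e+q_e}2,\quad \tau_e=m_e(1-m_e),\quad \Delta_S=\sum_{e\in S}\Delta_e,\quad \chi_S^2=\sum_{e\in S}\frac{\Delta_e^2}{\tau_e},$$
with $0/0=0$. A *star* is a set of edges with a common endpoint. Our central quantity is
$$D(p,q)=\min_{\mathcal S}\sum_{S\in\mathcal S}\kappa(S),\qquad \kappa(S)=\min\{\chi_S^2,\ \varepsilon\chi_S,\ \varepsilon\Delta_S,\ \varepsilon\},$$
where $\mathcal S$ ranges over the partitions of $E$ into stars. Different stars may share a centre.

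Two tools come first. One evaluates $D$ within a factor of 3. Call $w\in[0,1]^E$ *admissible* if $w_e=0$ whenever $\Delta_e=0$, and if for all $e$ and $v$
$$\varepsilon w_e\tau_e\le\Delta_e,\qquad \sum_{e\ni v}w_e^2\tau_e\le1,\qquad \sum_{e\ni v}w_e\Delta_e\le1. \tag{1.1}$$
Write $\Sigma(w)=\varepsilon\sum_e w_e\Delta_e$.

**Proposition 1.1.** *Every admissible $w$ has $\Sigma(w)\le D(p,q)$, and some admissible $w$ has $\Sigma(w)\ge D(p,q)/3$.*

*Proof.* For a star $S$, the sum $\varepsilon\sum_{e\in S}w_e\Delta_e$ is at most each of the four terms defining $\kappa(S)$. The reasons are, in order: the first condition in (1.1), Cauchy–Schwarz with the second, $w_e\le1$, and the third. This proves the first claim.

For the second, discard the edges with $\Delta_e=0$. Let $t$ grow from 0 to 1 and set $w_e=\min\{1,t\Delta_e/(\varepsilon\tau_e)\}$. A vertex $v$ *freezes* at the first time $t_v$ when one of its two sums in (1.1) reaches 1. The weights of its edges then stop changing. The final $w$ is admissible.

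Make a one-edge star of each edge that has $w_e=1$ or has no frozen endpoint. For these edges $\kappa(\{e\})\le\varepsilon w_e\Delta_e$, so together they cost at most $\Sigma(w)$. Put every other edge in the star $S_v$ of the endpoint $v$ that froze first, breaking ties arbitrarily.

Let $\Sigma_v=\varepsilon\sum_{e\ni v}w_e\Delta_e$. If $v$ froze with $\sum_{e\ni v}w_e\Delta_e=1$, then $\kappa(S_v)\le\varepsilon=\Sigma_v$. Otherwise $\sum_{e\ni v}w_e^2\tau_e=1$. Every edge at $v$ satisfies $w_e\tau_e\le t_v\Delta_e/\varepsilon$, with equality on $S_v$. The equality gives $\chi_{S_v}\le\varepsilon/t_v$, and the inequality gives $1\le t_v\Sigma_v/\varepsilon^2$. So again $\kappa(S_v)\le\varepsilon^2/t_v\le\Sigma_v$. Since $\sum_v\Sigma_v=2\Sigma(w)$, the partition costs at most $3\Sigma(w)$. □

The other tool turns pairwise comparisons into a private choice.

**Proposition 1.2.** *Let $T_{ij}=-T_{ji}$, $1\le i,j\le M$, be $\varepsilon$-Lipschitz real functions on $(\mathcal G,\delta_V)$. There is an $\varepsilon$-private mechanism whose output $J$ satisfies, for every law of $G$ and all $i,j$,*
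$$\mathbb P(J=j)\le\big(\mathbb E e^{T_{ij}}\big)^{1/2}\Big(\sum_l\mathbb E e^{T_{il}}\Big)^{1/2}.$$

*Proof.* Let $s_j=\max_lT_{jl}$ and choose $j$ with probability proportional to $e^{-s_j/2}$. This is $\varepsilon$-private because each $s_j$ is $\varepsilon$-Lipschitz. Given $G$, the probability of $j$ is at most
$$e^{(s_i-s_j)/2}\le e^{T_{ij}/2}\Big(\sum_le^{T_{il}}\Big)^{1/2}.$$
Take expectations and apply Cauchy–Schwarz. □

### 1.1 The minimax rate of a monotone family

A *monotone family* is a map $\theta\mapsto p(\theta)\in[0,1]^E$ on a compact interval $I$ of positive length, each coordinate of which is nondecreasing or nonincreasing. The family is public, and we assume no symmetry, smoothness or degree bound. Define
$$R=\inf_{\varepsilon\text{-private }\hat\theta}\ \sup_{\theta\in I}\ \mathbb E_{p(\theta)}|\hat\theta-\theta|,\qquad W(a)=\sup_{\theta,\theta'\in I}|\theta-\theta'|\,e^{-aD(p(\theta),p(\theta'))}.$$
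For the complete graph with $p_e(\theta)=\theta\in[0,1]$, this $R$ is the rate studied in [1].

**Theorem 1.3.** *For every monotone family and every $0<\varepsilon\le1$,*
$$\tfrac18W(16)\le R\le C\,W(c_0/6).$$

Section 3 evaluates the formula. For $G(n,p)$ it gives $R\asymp 1/n+1/(\varepsilon n^{3/2})$ when $\varepsilon\ge C\log n/n$. For the model $p_{uv}=\theta/\min\{u,v\}$ with $\theta\in[\frac14,\frac12]$, whose degrees range over many scales, it gives
$$R\asymp\frac1{\sqrt{n\log(1+\varepsilon^2n)}}\qquad(1/n\le\varepsilon\le1).$$
Thus a node-private rate need not have the familiar form $a_n+b_n/\varepsilon$.

Theorem 1.3 rests on a statement about arbitrary pairs.

**Theorem 1.4.** *Let $p,q\in[0,1]^E$, $0<\varepsilon\le1$ and $D=D(p,q)$.*

*(a) There is an $\varepsilon$-Lipschitz function $T$ on $\mathcal G$ with*
$$\mathbb E_pe^{T}\le e^{-c_0D},\qquad\mathbb E_qe^{-T}\le e^{-c_0D}.$$
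*It is nondecreasing in $G_e$ if $q_e\ge p_e$, and nonincreasing in $G_e$ if $q_e\le p_e$.*

*(b) For every $\varepsilon$-private mechanism and every event $A$ concerning its output,*
$$\mathbb P_p(A)\ge e^{-16D}\,\mathbb P_q(A)^2.$$

The test that answers $q$ with probability $e^T/(1+e^T)$ is $\varepsilon$-private, and both its error probabilities are at most $e^{-c_0D}$. By (b), every $\varepsilon$-private test has an error probability of at least $\frac14e^{-16D}$. The same quantity governs any finite collection of models.

**Corollary 1.5.** *Let $\mathcal N\subset[0,1]^E$ be finite, and put $Z(a)=\max_{p\in\mathcal N}\sum_{q\in\mathcal N\setminus\{p\}}e^{-aD(p,q)}$. For $0<\varepsilon\le1$, the minimax probability that an $\varepsilon$-private mechanism misidentifies $p\in\mathcal N$ lies between $\min\{\frac12,\frac14Z(16)\}$ and $\sqrt2\,Z(c_0/2)$.*

**Earlier work.** Proposition 1.3 of [1], maximized over $p$, is the bound quoted in the abstract. A published version is due to Borgs, Chayes, Smith and Zadik [2]. Sealfon and Ullman [3] nearly matched it efficiently in a wide range of $\varepsilon$. Chen, Ding, Hua and Steurer [4] gave a polynomial-time estimator for $G(n,p)$ and a lower bound that agree up to logarithmic factors. They also estimate the density of inhomogeneous graphs, with near-optimality in the worst case over probability matrices with bounded entries. Our bounds are two-sided for each individual pair or monotone family, and no logarithm is lost.

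For i.i.d. records with one owner each, optimal private tests were characterized by Canonne, Kamath, McMillan, Smith and Ullman [5]. McMillan, Smith and Ullman [6] derived estimation rates from them, following Donoho and Liu [7]. The difficulty for graphs is that every edge has two owners. Giving each edge to one endpoint produces independent records and hence lower bounds, an idea used for $G(n,p)$ in [8, 4]. Theorem 1.4 says that the best bound of this kind is always tight up to a constant in the exponent.

Proposition 1.1 adapts the primal-dual method for vertex cover [9]. Proposition 1.2 combines estimation from tests [10] with the exponential mechanism [11], in the spirit of [12]. Semidefinite relaxations of vertex deletion appear in [4]. The main new step is Lemma 1.7, a leave-one-out argument modelled on the cavity method for spin glasses. Dependent edges and latent vertex labels are not treated here.

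### 1.2 An upper bound from a saddle point

Let $\mathcal C$ be the convex set of positive definite matrices indexed by $\{0\}\cup V$ that have unit diagonal and nonnegative entries. All their entries lie in $[0,1]$. Write $X_e=X_{uv}$ when $e$ joins $u$ and $v$. With $K=150$ and $b\in\mathbb R^E$, set
$$\phi(X)=K\sum_{v\in V}(1-X_{0v})-\log\det X\ \ge0,$$
$$L(X,Y)=\sum_eb_eX_eY_e+\phi(X)-\phi(Y),\qquad F(b)=\min_{X\in\mathcal C}\max_{Y\in\mathcal C}L(X,Y).$$
Either player can switch off a vertex at price $K$, which will give privacy. The determinant will ensure that on random inputs no individual vertex is switched off to any great extent.

Whatever the opponent plays, a matrix with $-\log\det X>Kn+\|b\|_1$ is a worse choice than the identity. Both players may therefore be confined to a compact convex set, and the minimax theorem gives a saddle point $(X^*,Y^*)$. It is unique because $-\log\det$ is strictly convex. By compactness it is then continuous in $b$.

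If $(X',Y')$ is the saddle point after $t$ is added to $b_e$, the saddle inequalities place the change in $F$ between $tX'_eY^*_e$ and $tX^*_eY'_e$. Hence
$$\partial_eF(b)=X^*_eY^*_e\in[0,1]. \tag{1.2}$$

We need two lemmas. In both, a bar marks the same construction on $V\setminus\{v\}$, with the edges at $v$ removed. Its value $\bar F$ and its saddle point $(\bar X,\bar Y)$ do not depend on $(b_e)_{e\ni v}$. If $X'$ is obtained from $X\in\mathcal C$ by deleting row and column $v$, then $\det X\le\det X'$, so
$$\phi(X)\ge\bar\phi(X')+K(1-X_{0v}). \tag{1.3}$$

**Lemma 1.6.** *For every $b$ and $v$, $|F-\bar F|\le K$.*

*Proof.* Extend $\bar X$ to $X\in\mathcal C$ by zeros off the diagonal. Then $\phi(X)=\bar\phi(\bar X)+K$, and the edges at $v$ contribute nothing to $L$. By (1.3), every $Y$ satisfies $L(X,Y)\le\bar L(\bar X,Y')+K\le\bar F+K$. Exchanging the players gives the other inequality. □

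**Lemma 1.7.** *Let the $b_e$ be independent random variables such that, at every vertex $v$,*
$$\sum_{e\ni v}\operatorname{Var}b_e\le2,\qquad\sum_{e\ni v}|\mathbb Eb_e|\le\tfrac32 .$$
*Then $\mathbb E\,\partial_eF(b)\ge\frac12$ for every edge $e$.*

*Proof.* Fix $v$ and let $\gamma=1-1/K$. Extend $\bar Y$ to $Y$ by $Y_{vv}=1$ and $Y_{uv}=\gamma\bar Y_{u0}$ for $u\ne v$, including $u=0$. The Schur complement of $\bar Y$ in $Y$ is $1-\gamma^2\ge1/K$. Thus $Y\in\mathcal C$ and
$$\phi(Y)\le\bar\phi(\bar Y)+1+\log K.$$

Let $y_0=0$. For $u\in V\setminus\{v\}$, let $y_u$ be $\bar Y_{u0}$ times the sum of $b_e$ over the edges joining $u$ and $v$. Let $X'$ be $X^*$ without row and column $v$. From $F\ge L(X^*,Y)$ and (1.3),
$$F\ge\bar L(X',\bar Y)+\gamma\sum_uy_uX^*_{uv}+K(1-X^*_{0v})-1-\log K. \tag{1.4}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\bar X^{-1/2}X'\bar X^{-1/2}$, and put $z=y^\top\bar Xy$. Cauchy–Schwarz for the form $X^*$ gives
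$$\Big|\sum_uy_uX^*_{uv}\Big|\le\sqrt{y^\top X'y}\le\sqrt{\lambda_1z}\le\frac{\lambda_1+z}2 .$$

The function $\bar L(\cdot,\bar Y)$ is an affine function minus $\log\det$. It is minimized over a convex set at $\bar X$, so its derivative there in the direction $X'-\bar X$ is nonnegative. Dropping this first-order term leaves
$$\bar L(X',\bar Y)-\bar F\ge\sum_i(\lambda_i-1-\log\lambda_i)\ge\frac{\lambda_1}2-\log2 .$$

When these two estimates are inserted in (1.4), $\lambda_1$ cancels:
$$F-\bar F\ge K(1-X^*_{0v})-z/2-\log(2eK).$$
Exchanging the players and replacing $b$ by $-b$ gives
$$\bar F-F\ge K(1-Y^*_{0v})-z'/2-\log(2eK),$$
where $z'$ is defined like $z$ with $\bar X$ and $\bar Y$ interchanged.

Both $z$ and $z'$ have the form $\sum_{e,e'\ni v}b_eb_{e'}M_{ee'}$, where the $M_{ee'}$ lie in $[0,1]$ and are independent of $(b_e)_{e\ni v}$. Their means are therefore at most $2+(3/2)^2$. Adding the last two displays, we obtain
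$$\mathbb E\,(2-X^*_{0v}-Y^*_{0v})\le\frac{17/4+2\log(300e)}{150}<\frac18 . \tag{1.5}$$

Finally, every $X\in\mathcal C$ is the Gram matrix of unit vectors $x_u$. The inequality $|x_u-x_v|^2\le2|x_u-x_0|^2+2|x_v-x_0|^2$ reads
$$1-X_{uv}\le2(1-X_{0u})+2(1-X_{0v}).$$
Also $1-X^*_eY^*_e\le(1-X^*_e)+(1-Y^*_e)$. Using (1.5) at both endpoints of $e$ gives $\mathbb E(1-X^*_eY^*_e)\le\frac12$, and (1.2) finishes the proof. □

*Proof of Theorem 1.4(a).* Take an admissible $w$ with $\Sigma=\Sigma(w)\ge D/3$. Define
$$s_e=\operatorname{sign}(q_e-p_e),\qquad b_e(G)=s_ew_e(G_e-m_e),\qquad f(G)=F(b(G)).$$
By Lemma 1.6, $f$ is $300$-Lipschitz for $\delta_V$. By (1.2), it has the required monotonicity, and flipping $G_e$ changes it by at most $w_e$.

We first separate the means. Let $p^t=(1-t)p+tq$ for $t\in[0,1]$. The quantity $\mathbb E_{p^t}(G_e-m_e)^2$ is nonnegative, affine in $t$, and equal to $\tau_e$ at $t=\frac12$. So it is at most $2\tau_e$. Under $\mathbb P_{p^t}$ we thus have
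$$\operatorname{Var}b_e\le2w_e^2\tau_e,\qquad|\mathbb Eb_e|\le w_e\Delta_e/2 .$$
By (1.1), Lemma 1.7 applies even after one coordinate $b_e$ is replaced by a constant in $[-1,1]$. Integrating over that constant between the two values of $b_e(G)$ gives
$$s_e\big(\mathbb E_{p^t}[f\mid G_e=1]-\mathbb E_{p^t}[f\mid G_e=0]\big)\ge w_e/2 .$$
The derivative of $\mathbb E_{p^t}f$ in $t$ is the sum over $e$ of $\Delta_e$ times the left side. Hence
$$\mathbb E_qf-\mathbb E_pf\ge\frac{\Sigma}{2\varepsilon}. \tag{1.6}$$

Next we bound the fluctuations. Reveal the edges one at a time under $\mathbb P_p$. The martingale increment of $f$ at $e$ is $(G_e-p_e)\xi_e$, where $\xi_e$ depends on the earlier edges and $|\xi_e|\le w_e$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $p_e(1-p_e)\le2\tau_e$. So for $|\lambda|\le1$,
$$\log\mathbb E_pe^{\lambda(f-\mathbb E_pf)}\le2\lambda^2\sum_ew_e^2\tau_e\le\frac{2\lambda^2\Sigma}{\varepsilon^2}, \tag{1.7}$$
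where the last step uses the first condition in (1.1). The same bound holds under $\mathbb P_q$.

Set $T=\frac{\varepsilon}{300}\big(f-\frac12\mathbb E_pf-\frac12\mathbb E_qf\big)$. By (1.6) and (1.7), both $\log\mathbb E_pe^T$ and $\log\mathbb E_qe^{-T}$ are at most
$$-\frac{\Sigma}{1200}+\frac{2\Sigma}{300^2}\le-\frac{\Sigma}{1250}\le-c_0D.\qquad\square$$

*Proof of the upper bound in Theorem 1.3.* Let $W=W(c_0/6)\in(0,|I|]$. Cut $I$ into $\lceil|I|/W\rceil$ consecutive closed intervals $I_1,I_2,\dots$ of equal length $\alpha\in[W/2,W]$.

For $j\ge i+2$, let $T_{ij}=-T_{ji}$ be the function of Theorem 1.4(a) for $p=p(\max I_i)$ and $q=p(\min I_j)$. For $|i-j|\le1$, let $T_{ij}=0$.

The family and $T_{ij}$ are monotone in matching directions. So for $j\ge i+2$, the mean $\mathbb E_{p(\theta)}e^{T_{ij}}$ is nondecreasing in $\theta$, and $\mathbb E_{p(\theta)}e^{-T_{ij}}$ is nonincreasing. The bounds of Theorem 1.4(a) therefore extend from the facing endpoints to the whole intervals. By the definition of $W$, for $\theta\in I_i$ and $|i-j|\ge2$,
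$$\mathbb E_{p(\theta)}e^{T_{ij}}\le\Big(\frac{W}{(|i-j|-1)\alpha}\Big)^6\le\Big(\frac2{|i-j|-1}\Big)^6 .$$
Proposition 1.2 now gives $\mathbb P_{p(\theta)}(J=j)\le C(1+|i-j|)^{-3}$. The midpoint of $I_J$ has expected error at most $C\alpha\sum_j(1+|i-j|)^{-2}=O(W)$. □

### 1.3 The running time

Suppose that $p$ and $q$ are rational. We use the usual convention that one can sample from an explicitly listed distribution. Three changes make the construction polynomial in the input size.

First, the admissible weights form a convex set that is closed under decreasing coordinates towards zero. The ellipsoid method [13] therefore finds an admissible $w$ with $\Sigma(w)\ge D/6$.

Second, restrict both players to the matrices $(1-\eta)X+\eta\,\mathrm{Id}$ with $X$ in the closure of $\mathcal C$. By convexity of $\phi$, this changes $F$ by at most $\eta(|E|+Kn)$. On this compact convex set, $L$ has a Lipschitz constant polynomial in $n$, $|E|$ and $1/\eta$. The ellipsoid method thus computes a deterministic $\tilde f$ with $|\tilde f-f|\le1$. Such an $\tilde f$ is $302$-Lipschitz.

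Third, replace the two means by fresh independent samples $G'\sim\mathbb P_p$ and $G''\sim\mathbb P_q$:
$$\tilde T(G)=\frac{\varepsilon}{302}\Big(\tilde f(G)-\tfrac12\tilde f(G')-\tfrac12\tilde f(G'')\Big).$$
For each value of $G',G''$ this is $\varepsilon$-Lipschitz in $G$. By (1.6) and (1.7), both $\mathbb E_pe^{\tilde T}$ and $\mathbb E_qe^{-\tilde T}$ are at most
$$\exp\Big(\frac2{302}-\frac\Sigma{1208}+\frac{3\Sigma}{302^2}\Big)\le2e^{-c_0D}.$$

Proposition 1.2 holds with the expectations also taken over these samples. The monotonicity step above is applied to the exact $f$. So the estimator of Theorem 1.3 loses only a constant factor. Given $W$ and the edge probabilities at the endpoints of the $I_j$, it runs in time polynomial in the input size and $|I|/W$. Any upper bound on $W$ may be used instead, and the risk is then of the order of that bound.

## 2 The matching lower bound

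Changing the edges of one star moves a graph by distance at most 1. We bound what a private mechanism can learn from one star and then multiply the bounds.

### 2.1 The one-star case

**Lemma 2.1.** *Let $P,Q$ be the laws of $(G_e)_{e\in S}$ under $\mathbb P_p,\mathbb P_q$. If $g>0$ on $\{0,1\}^S$ and $\max g\le e^\varepsilon\min g$, then*
$$(\mathbb E_Qg)^2\le e^{16\kappa(S)}\,\mathbb E_Pg^2 .$$

*Proof.* Put $r=|P-Q|/(P+Q)$ and $h=\sum|P-Q|\min\{\varepsilon,r\}$, with sums over $\{0,1\}^S$. Scale $g$ so that $\mathbb E_Pg=1$. Then $u=g-1$ satisfies $|u|\le e^\varepsilon-1\le2\varepsilon$, and $\sigma^2=\mathbb E_Pu^2\le4$.

Where $r>\varepsilon/2$, we have $|u||P-Q|\le4|P-Q|\min\{\varepsilon,r\}$. Where $r\le\varepsilon/2$, we have $P+Q\le4P$, and so
$$|u||P-Q|\le\Big(\frac{u^2}{16}+4r^2\Big)(P+Q)\le\frac{u^2P}4+4r|P-Q| .$$
Summing gives
$$\mathbb E_Qg\le1+\sigma^2/4+4h\le(1+\sigma^2)^{1/2}e^{4h}=(\mathbb E_Pg^2)^{1/2}e^{4h}.$$

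It remains to show $h\le2\kappa(S)$. The quantity $H^2=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over independent coordinates. For one edge it is at most $\sum(P-Q)^2/(P+Q)=\Delta_e^2/(2\tau_e)$. Thus $H^2\le\chi_S^2/2$, and
$$h\le\sum\frac{(P-Q)^2}{P+Q}\le2H^2\le\chi_S^2 .$$
Also $h\le2\varepsilon\,\mathrm{TV}(P,Q)$. Since total variation is subadditive and at most $H$,
$$\mathrm{TV}(P,Q)\le\min\{\chi_S,\Delta_S,1\}. \tag{2.1}$$
Together these give $h\le2\kappa(S)$. □

### 2.2 The case of many stars

*Proof of Theorem 1.4(b).* Let $S_1,\dots,S_k$ be an optimal partition. Suppose that $g>0$ changes by a factor of at most $e^\varepsilon$ when the coordinates in one $S_i$ change. We claim that
$$(\mathbb E_qg)^2\le e^{16\sum_i\kappa(S_i)}\,\mathbb E_pg^2 .$$
Let $g_1$ be the average of $g$ over the coordinates in $S_1$ under $\mathbb P_q$. It has the same property on the remaining stars. By induction,
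$$(\mathbb E_qg)^2=(\mathbb E_qg_1)^2\le e^{16\sum_{i\ge2}\kappa(S_i)}\,\mathbb E_pg_1^2 .$$
Bounding $g_1^2$ by Lemma 2.1, for each value of the remaining coordinates, proves the claim.

By privacy, $g(G)=\mu_G(A)$ either vanishes identically or satisfies the hypothesis of the claim. Since $g^2\le g$, the result follows. □

*Proof of the lower bound in Theorem 1.3.* Fix $\theta\ne\theta'$. Let $\Delta=|\theta-\theta'|$, $D=D(p(\theta),p(\theta'))$ and $A=\{|\hat\theta-\theta'|<\Delta/2\}$. If $\mathbb P_{p(\theta')}(A)\le\frac12$, the risk at $\theta'$ is at least $\Delta/4$. Otherwise Theorem 1.4(b) gives $\mathbb P_{p(\theta)}(A)\ge\frac14e^{-16D}$, and the risk at $\theta$ is at least $\frac\Delta8e^{-16D}$. □

*Proof of Corollary 1.5.* Suppose that a mechanism is correct with probability at least $\frac12$ under every member of $\mathcal N$. By Theorem 1.4(b), under $\mathbb P_p$ it outputs $q$ with probability at least $\frac14e^{-16D(p,q)}$. Summing over $q\ne p$ gives the lower bound.

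For the upper bound, apply Proposition 1.2 to the functions of Theorem 1.4(a), one for each unordered pair. The output $\hat p$ satisfies
$$\mathbb P_p(\hat p=q)\le\sqrt{1+Z(c_0)}\;e^{-c_0D(p,q)/2}. \tag{2.2}$$
We may assume $Z(c_0/2)\le1$, so that $Z(c_0)\le1$. Now sum over $q\ne p$. □

Section 2 of [1] compares random graphs by rewiring vertices. For edge-independent laws, our results determine the order of the number of rewirings needed.

**Corollary 2.2.** *Let $D_0=\min_{\mathcal S}\sum_{S\in\mathcal S}\min\{\chi_S,\Delta_S,1\}$, the minimum being over partitions into stars. The least value of $\mathbb E\,\delta_V(G,G')$ over couplings of $\mathbb P_p$ and $\mathbb P_q$ lies between $2c_0D_0$ and $D_0$.*

*Proof.* For the upper bound, couple the stars independently and maximally, and use (2.1). For the lower bound, take $\varepsilon$ below every nonzero $\chi_S$, so that $D=\varepsilon D_0$. By Jensen's inequality, the 1-Lipschitz function $T/\varepsilon$ of Theorem 1.4(a) has means under $\mathbb P_q$ and $\mathbb P_p$ that differ by at least $2c_0D_0$. □

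When $E$ is a single star, this coupling cost is the total variation distance between Bernoulli products. That distance is characterized up to constants in [14, 15].

## 3 Three explicit rates

Let $V=\{1,\dots,n\}$, and let $S_u$ be the star of all edges from $u$ to larger vertices. In each example a partition bounds $D$ from above, and admissible weights bound it from below.

### 3.1 The Erdős–Rényi case

**Proposition 3.1.** *For $G(n,\theta)$ with $\theta\in[0,\rho]$, where $0<\rho\le1$ and $0<\varepsilon\le1$, put*
$$r=\frac{\sqrt\rho}n+\frac{\sqrt\rho}{\varepsilon n^{3/2}}+\frac1{\varepsilon n^2}.$$
*Then*
$$c\big(\min\{\rho,r\}+\rho e^{-16\varepsilon n}\big)\le R\le C\big(\min\{\rho,r\}+\rho e^{-c\varepsilon n}\big).$$

*Proof.* Here $\Delta_e=\Delta$ and $\tau_e=\tau$ do not depend on $e$. Use the partition into single edges, the partition $(S_u)$, and the constant weight $\min\{\Delta/(\varepsilon\tau),1,(n\tau)^{-1/2},(n\Delta)^{-1}\}$. They give
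$$D\asymp\min\Big\{\frac{n^2\Delta^2}\tau,\ \varepsilon n^2\Delta,\ \frac{\varepsilon n^{3/2}\Delta}{\sqrt\tau},\ \varepsilon n\Big\}.$$
Since $\tau\le\rho$, we get $D\ge c\min\{\Delta/r,\varepsilon n\}$ for $\Delta\ge r$. Theorem 1.3 gives the upper bound.

The pair $0,\rho$ has $D\le\varepsilon n$. The pair $\rho/4,\ \rho/4+\min\{\rho/4,r\}$ has $\tau\ge\rho/8$, and hence $D=O(1)$. These two pairs give the lower bound. □

In particular, for $\rho=1$ and $\varepsilon=1/n$ the risk is bounded away from zero. So the bound of [1] requires a lower limit on $\varepsilon$.

### 3.2 The case of heavy-tailed degrees

**Proposition 3.2.** *Let $p_{uv}(\theta)=\theta/u$ for $u<v$, with $\theta\in[\frac14,\frac12]$. For $1/n\le\varepsilon\le1$,*
$$R\asymp\Delta_*:=\big(n\log(1+\varepsilon^2n)\big)^{-1/2}.$$

*Proof.* With $\Delta=|\theta-\theta'|$, we have $\Delta_{uv}=\Delta/u$ and $1/(8u)\le\tau_{uv}\le1/u$. Let
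$$a_u=\min\big\{\Delta^2n/u,\ \varepsilon\Delta\sqrt{n/u},\ \varepsilon\big\}.$$
The partition $(S_u)$ gives $D\le8\sum_ua_u$. The weights $w_{uv}=\min\{\Delta/\varepsilon,\sqrt{u/n},u/(n\Delta)\}$ are admissible, because every edge contributes at most $1/n$ to each sum in (1.1). As $a_u$ is nonincreasing, they give $D\ge\sum_u(1-u/n)a_u\ge\frac14\sum_ua_u$.

The terms with $u\ge n/4$ add up to order $n\min\{\Delta^2,\varepsilon\Delta\}$. The terms with $u<n\Delta^2/\varepsilon^2$ add up to at most $2n\min\{\Delta^2,\varepsilon\Delta\}$. For $u\ge n\Delta^2/\varepsilon^2$ we have $a_u=\Delta^2n/u$. Therefore
$$D\asymp\psi(\Delta):=n\Delta^2\log\big(1+\min\{\sqrt n,\varepsilon/\Delta\}\big).$$
The ratio $\psi(\Delta)/\Delta$ is increasing. Treating $\varepsilon^2n\le1$ and $\varepsilon^2n>1$ separately shows $\psi(\Delta_*)\asymp1$. Also $\Delta_*=O(1)$. Hence both sides of Theorem 1.3 have order $\Delta_*$. □

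### 3.3 The case of several parameters

Theorem 1.4 also gives tight rates beyond one dimension. The estimator below searches a net whose size is exponential in the dimension.

**Proposition 3.3.** *Observe $k$ independent layers $G(n,\theta_1),\dots,G(n,\theta_k)$ on the same vertices, with $\theta\in[\frac14,\frac34]^k$. A vertex is rewired in all layers at once. If $Ck\log n/n\le\varepsilon\le1$, the $\varepsilon$-private minimax value of $\mathbb E\|\hat\theta-\theta\|_2$ has order*
$$\alpha=\frac{\sqrt k}n+\frac k{\varepsilon n^{3/2}}.$$

*Proof.* Let $\Delta=\|\theta-\theta'\|_2$. Use the partition $(S_u)$, and on layer $i$ the weight $|\theta_i-\theta_i'|\min\{1/\varepsilon,1/(\sqrt n\Delta),1/(n\Delta^2)\}$. They give
$$D\asymp\min\{n^2\Delta^2,\ \varepsilon n^{3/2}\Delta,\ \varepsilon n\}.$$
At $\Delta=t\alpha$ this is $O(tk)$ for $t\le1$, and at least $c\min\{tk,\varepsilon n\}$ for $t\ge1$.

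For the upper bound, let $\mathcal N$ be a maximal $\alpha$-separated subset of the cube. A ball of radius $t\alpha$ holds at most $(2t+1)^k$ of its points. In particular $|\mathcal N|\le(n+1)^k$. Summing over shells and using the hypothesis on $\varepsilon$, we find for $\theta^0\in\mathcal N$ and $t\ge0$
$$\sum_{\theta'\in\mathcal N:\ \|\theta'-\theta^0\|_2\ge t\alpha}e^{-c_0D(p(\theta^0),p(\theta'))/2}\le e^{Ck-ctk}+e^{-c\varepsilon n}.$$
The case $t=0$ bounds $Z(c_0)$ by $e^{Ck}$. So (2.2) gives
$$\mathbb P_{p(\theta^0)}\big(\|\hat\theta-\theta^0\|_2\ge t\alpha\big)\le e^{Ck}\big(e^{-ctk}+e^{-c\varepsilon n}\big).$$
Any $\theta$ is within $\alpha$ of some $\theta^0\in\mathcal N$, and this pair has $D=O(k)$. By Theorem 1.4(b), the same tail bound holds under $p(\theta)$ with other constants. The cube has diameter at most $n\alpha$. Integrating the tail, capped at 1, over $0\le t\le n$ gives risk $O(\alpha)$.

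For the lower bound, take a small universal $\gamma>0$. Since $\alpha\le2$, the cube contains a ball of radius $\gamma\alpha$. That ball contains $9^k$ points at mutual distance at least $\gamma\alpha/9$. All their pairs have $D=O(\gamma k)$, so $Z(16)\ge(9^k-1)2^{-k}\ge4$. By Corollary 1.5, rounding any private estimate to the nearest of these points fails with probability at least $\frac12$ under one of them. The risk is thus at least $\gamma\alpha/36$. □
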